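# Short Proofs of Convergence and Exact Recovery for a Nonconvex Nonsmooth Regularization Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cui and Fan proposed an alternating direction method for compressed sensing and low rank matrix completion with the penalty $\alpha|t|/(1+\alpha|t|)$. Their convergence theorem needs correction, as two explicit examples show. We give a short proof of a corrected form under the condition $\rho>\|\mathcal A\|^2+2\lambda\alpha^2$, where $\rho$ is the penalty parameter, $\mathcal A$ the measurement operator and $\lambda$ the regularization parameter. A run has finite length and converges to a critical point if it has a cluster point, or if it starts sufficiently near a critical point and never falls below that point's level. We also prove their four recovery theorems under weaker hypotheses, namely the strict null space property with constant one or a restricted isometry constant $\delta_{2r}<1/3$. This proof avoids the concave Mirsky inequality.

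*Keywords:* Compressed sensing, low rank matrix completion, alternating direction method, Kurdyka–Łojasiewicz inequality, null space property.

## 1. Introduction

Compressed sensing (CS) seeks a sparse vector, and matrix completion (MC) a matrix of low rank, that fits an underdetermined linear system. With $\varphi(t)=\alpha|t|/(1+\alpha|t|)$ and $\alpha>0$, Cui and Fan [5] studied the models

$$\min_{\mathbf x\in\mathbb R^p}\Big\{\Phi(\mathbf x)=\sum_{i=1}^p\varphi(x_i):A\mathbf x=\mathbf y\Big\},\tag{1.1}$$

$$\min_{X\in\mathbb R^{n_1\times n_2}}\Big\{\hat\Phi(X)=\sum_{i=1}^m\varphi(\sigma_i(X)):\mathcal AX=\mathbf b\Big\},\tag{1.2}$$

where $m=\min\{n_1,n_2\}$. They treat the penalized least squares form of these models by an alternating direction method (ADMM) in which the concave part of the penalty is linearized.

Their main theorem [5, Theorem 2.2] concerns a critical point at which the augmented Lagrangian has the Kurdyka–Łojasiewicz (KL) property. It asserts that a run which starts near this point, and stays at or slightly above its level, has finite length and converges to it. The proof counts the multiplier update as a descent step, although this update raises the Lagrangian. The statement also needs two repairs: the condition on $\rho$ must be made precise, and the limit can be a different, nearby critical point.

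Convergence of nonconvex ADMM has been established in many settings, for example in [11, 20], and for linearized or difference-of-convex variants in [4, 15, 19]. The usual route to convergence of the whole sequence is to bound the iterates, build a decreasing merit function, assume the KL property of that function, and solve a recursion for the step lengths. Lin et al. [13] recently required only a KL exponent of the objective at one cluster point, for other splittings with a level-bounded objective and a sufficiently large penalty.

The conclusions of the recovery theorems in [5] are correct, but their proofs use $\varphi(t)-\alpha|t|>0$, which has the wrong sign. For vectors, the conclusions follow from the work of Gribonval and Nielsen [9]. For matrices, the closest results are [7, 14, 21]. The standard argument first proves the concave Mirsky inequality

$$\sum_i|\varphi(\sigma_i(X))-\varphi(\sigma_i(Y))|\le\sum_i\varphi(\sigma_i(X-Y)),\tag{1.3}$$

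and then compares the null space property (NSP) of $\varphi$ with that of the nuclear norm. Yue and So [21] proved (1.3) by perturbation theory, Audenaert [2] used the Thompson–Freede inequalities, and Foucart [7] gave a simplified proof.

The contributions of this paper are the following.

1. For $\rho>\|\mathcal A\|^2+2\lambda\alpha^2$ we prove the corrected convergence theorem and a global version for runs with a cluster point. Both come from one telescoping inequality for the tail sums of the squared steps. We use the KL property only for the augmented Lagrangian at one point, as assumed in [5]. No boundedness lemma or recursion for the step lengths is needed.
2. We prove the recovery theorems with the NSP constant $2$ lowered to $1$ (with strict inequality), and with the restricted isometry (RIP) bound $0.1273$ relaxed to $\delta_{2r}<1/3$. A short comparison of singular value tails replaces both steps of the standard argument.
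3. We show by examples why the two repairs are needed.

Adding a lagged term to the Lagrangian is a standard device [4, 15]. Passing from tail sums of squares to finite length is modelled on the continuous-time argument in [6], and the absorption of a quadratic term into the KL inequality is related to [12].

Sect. 2 treats convergence, with proofs in the Appendix. Sect. 3 treats recovery, Sect. 4 contains the examples, and Sect. 5 concludes.

**Notations and Preliminaries:** We write $\|\cdot\|$ for Euclidean and Frobenius norms, $\|\mathcal A\|$ for the operator norm and $\|\cdot\|_*$ for the nuclear norm. Singular values are in decreasing order, and $\sigma_i=0$ for $i>m$. For a sum $f$ of a $\mathcal C^1$ function and a finite convex function, $\partial f$ is the gradient of the first plus the subdifferential of the second. Its graph is closed. A point $P$ is critical if $0\in\partial f(P)$.

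**Definition 1.1.** (*KL property* [1]). The function $f$ has the KL property at $P^*$ if there are a ball $B$ centred at $P^*$, a number $\eta>0$ and a continuous concave function $\theta$ on $[0,\eta)$ such that $\theta(0)=0$, $\theta$ is $\mathcal C^1$ with $\theta'>0$ on $(0,\eta)$, and

$$\theta'(f(P)-f(P^*))\operatorname{dist}(0,\partial f(P))\ge1$$

whenever $P\in B$ and $0<f(P)-f(P^*)<\eta$.

We use four classical facts.

- **(F1)** [10] If $u:\mathbb R^m\to\mathbb R$ is convex, differentiable, and invariant under permutations and sign changes, then $u\circ\sigma$ is convex and differentiable. Its gradient at $X=U\operatorname{diag}(\sigma)V^T$ is $U\operatorname{diag}(\nabla u(\sigma))V^T$.
- **(F2)** [17, Theorem 2.1.5] If $G$ is differentiable and both $G$ and $\frac\kappa2\|\cdot\|^2-G$ are convex, then $\nabla G$ is $\kappa$-Lipschitz and
$$G(Y)\ge G(X)+\langle\nabla G(X),Y-X\rangle+\tfrac1{2\kappa}\|\nabla G(Y)-\nabla G(X)\|^2.\tag{1.4}$$
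- **(F3)** (Weyl) If $\operatorname{rank}N\le j$, then $\sigma_{i+j}(M+N)\le\sigma_i(M)$.
- **(F4)** (Mirsky [16]) $\sum_i|\sigma_i(M)-\sigma_i(N)|\le\|M-N\|_*$.

## 2. Algorithm and Convergence Analysis

We work with matrices. For CS, replace the nuclear norm by the $\ell_1$-norm and the singular values by the moduli of the entries. The proofs are the same.

### 2.1. The Alternating Direction Method

Fix $\lambda,\rho>0$ and put

$$G(X)=\lambda\alpha\|X\|_*-\lambda\hat\Phi(X),\qquad\kappa=2\lambda\alpha^2,\qquad\Lambda=\|\mathcal A\|^2+\kappa .$$

The augmented Lagrangian of [5], at a point $P=(X,W,Z)$, is

$$L_\rho(P)=\tfrac12\|\mathcal AX-\mathbf b\|^2-G(X)+\lambda\alpha\|W\|_*+\langle Z,X-W\rangle+\tfrac\rho2\|X-W\|^2.\tag{2.1}$$

**Proposition 2.1.** *The function $G$ is convex and differentiable, $\nabla G$ is $\kappa$-Lipschitz, and (1.4) holds.*

The proof is in Appendix (A).

**Algorithm 1.** Given $P_0$, define $P_{s+1}=(X_{s+1},W_{s+1},Z_{s+1})$ for $s\ge0$ by

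$$W_{s+1}=\arg\min_W L_\rho(X_s,W,Z_s),\tag{2.2}$$

$$\mathcal A^*(\mathcal AX_{s+1}-\mathbf b)-\nabla G(X_s)+Z_s+\rho(X_{s+1}-W_{s+1})=0,\tag{2.3}$$

$$Z_{s+1}=Z_s+\rho(X_{s+1}-W_{s+1}).\tag{2.4}$$

Step (2.2) soft-thresholds the singular values of $X_s+Z_s/\rho$ at $\lambda\alpha/\rho$. Step (2.3) is [5, (2.5)] rearranged. The sign in (2.4) is the one in the derivation in [5, Sect. 2.1]; the algorithm box there misprints it.

The map $P_s\mapsto P_{s+1}$ is continuous. A point is critical for $L_\rho$ exactly when

$$X=W,\qquad Z=\nabla G(X)-\mathcal A^*(\mathcal AX-\mathbf b)\in\lambda\alpha\,\partial\|W\|_*.\tag{2.5}$$

Substitution in (2.2)–(2.4) shows that every critical point is a fixed point of the map.

### 2.2. Convergence Analysis

For $s\ge1$ put

$$d_s=\|P_s-P_{s-1}\|,\qquad e_s=\nabla G(X_s)-\nabla G(X_{s-1}),\qquad E_s=L_\rho(P_s)+\tfrac1\kappa\|e_s\|^2 .$$

**Proposition 2.2.** *Suppose $\rho>\Lambda$. Let $a=\min\{\frac{\rho-\Lambda}2,\frac1\Lambda-\frac1\rho\}$ and $c=\kappa+\rho+\frac1\rho+2$. Then for every $s\ge1$:*

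(i) $L_\rho(P_s)\le E_s\le L_\rho(P_s)+\kappa d_s^2$;

(ii) $E_{s+1}+a\,d_{s+1}^2\le E_s$;

(iii) $\operatorname{dist}(0,\partial L_\rho(P_s))\le c\,d_s$.

The proof is in Appendix (B).

**Theorem 2.1.** *Suppose that $\rho>\|\mathcal A\|^2+2\lambda\alpha^2$ and that $L_\rho$ has the KL property at $P^*$.*

(a) *Let $P^*$ be critical. For every $\varepsilon>0$ there is $\varrho>0$ with the following property. If $\|P_0-P^*\|^2<\varrho$ and $L_\rho(P_s)\ge L_\rho(P^*)$ for all $s$, then $\sum_sd_s<\infty$ and $P_s$ converges to a critical point within distance $\varepsilon$ of $P^*$. If $P^*$ is an isolated critical point and $\varepsilon$ is small, the limit is $P^*$.*

(b) *Let $P_0$ be arbitrary, and let $P^*$ be a cluster point of $(P_s)$. Then $\sum_sd_s<\infty$, $P_s\to P^*$, and $P^*$ is critical.*

The proof is in Appendix (C).

**Remark 1.** Part (a) is the corrected form of [5, Theorem 2.2]. The initial condition there implies $\|P_0-P^*\|^2<\varrho$. The constant $\varrho$ is left undefined in [5], and we take it sufficiently small. The upper bound on $L_\rho(P_s)$ assumed there is not needed.

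**Remark 2.** The condition on $\rho$ in [5, Proposition 2.2] is $\lambda_{\min}(\mathcal A^*\mathcal A)+\rho>L/2$, where $L$ is a Lipschitz constant of $\nabla_XL_\rho$ in $X$. In CS and MC the system is underdetermined, so $\lambda_{\min}=0$. With the termwise constant $L=\|\mathcal A\|^2+\rho+2\lambda\alpha^2$, this condition is exactly ours. If smaller Lipschitz constants are admitted, the algorithm can cycle (Sect. 4.1). We make no convergence claim for $\rho\le\Lambda$, even when $\mathcal A$ is injective.

**Remark 3.** The function $L_\rho$ is continuous and semialgebraic, so it has the KL property at every point [1, 3]. Hence, for $\rho>\Lambda$, every run either converges with finite length to a critical point or satisfies $\|P_s\|\to\infty$.

## 3. Recovery Guarantees

Let $1\le r<m$. (For $r\ge m$ the hypotheses of the theorems below force the null space to be trivial.) Put

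$$t_j(M)=\sum_{i>j}\sigma_i(M),\qquad g_r(M)=\sum_{i>r}\sigma_i(M)-\sum_{i\le r}\sigma_i(M).$$

All four guarantees rest on the next lemma.

**Lemma 3.1.** *If $\operatorname{rank}X\le r$ and $Y$ is any matrix of the same size, then*

$$t_j(Y)-t_j(X)\ge g_r(Y-X)\qquad(0\le j\le r),\tag{3.1}$$

$$\hat\Phi(Y)-\hat\Phi(X)\ge\varphi'(\sigma_{r+1}(Y))\,g_r(Y-X),\tag{3.2}$$

*where $\varphi'(t)=\alpha/(1+\alpha t)^2>0$ for $t\ge0$.*

PROOF. Let $Y_j$ be the singular value decomposition of $Y$ truncated to $j$ terms. Put $K=Y_j-X$ and $k_i=\sigma_i(K)$. By (F3), $\sigma_{i+j}(X)\le k_i$. Since $\operatorname{rank}X\le r$ and $\operatorname{rank}K\le r+j$,

$$t_j(X)\le k_1+\dots+k_{r-j},\qquad t_r(K)=k_{r+1}+\dots+k_{r+j}\le k_{r-j+1}+\dots+k_r .$$

Adding these gives $g_r(K)\le-t_j(X)$. By (F4), $g_r$ is $1$-Lipschitz in the nuclear norm. Therefore

$$g_r(Y-X)\le g_r(K)+\|Y-Y_j\|_*\le t_j(Y)-t_j(X),$$

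which is (3.1).

Now put $w_0=0$ and $w_i=\varphi'(\sigma_i(Y))$, so that $w_0\le w_1\le\dots\le w_m$. Concavity of $\varphi$ on $[0,\infty)$ and summation by parts give

$$\hat\Phi(Y)-\hat\Phi(X)\ge\sum_{i=1}^mw_i\big(\sigma_i(Y)-\sigma_i(X)\big)=\sum_{j=0}^{m-1}(w_{j+1}-w_j)\big(t_j(Y)-t_j(X)\big).$$

The terms with $j>r$ are nonnegative, because there $t_j(X)=0$. By (3.1), the other terms sum to at least $w_{r+1}g_r(Y-X)$. ∎

### 3.1. 1-D Case

**Theorem 3.1.** (*NSP*). *Suppose $\|\mathbf h_{\mathcal S}\|_1<\|\mathbf h_{\bar{\mathcal S}}\|_1$ for all nonzero $\mathbf h\in\mathrm{NULL}(A)$ and all $|\mathcal S|\le k$. Then every $k$-sparse $\mathbf x$ is the unique solution of (1.1) with $\mathbf y=A\mathbf x$.*

PROOF. For nonzero $\mathbf h\in\mathrm{NULL}(A)$, the hypothesis says that $g_k(\operatorname{diag}\mathbf h)>0$. Apply (3.2) with $X=\operatorname{diag}\mathbf x$ and $Y=\operatorname{diag}(\mathbf x+\mathbf h)$. ∎

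For $\mathbf h\ne0$, the condition $2\|\mathbf h_{\mathcal S}\|_1\le\|\mathbf h_{\bar{\mathcal S}}\|_1$ of [5, Theorem 3.1] implies this hypothesis.

**Definition 3.1.** The constant $\delta_k(A)$ is the least $\delta\ge0$ such that $\big|\|A\mathbf x\|^2-\|\mathbf x\|^2\big|\le\delta\|\mathbf x\|^2$ for all $k$-sparse $\mathbf x$. The constant $\delta_r(\mathcal A)$ is defined in the same way with matrices of rank at most $r$.

**Theorem 3.2.** (*RIP*). *If $\delta=\delta_{2k}(A)<1/3$, then the hypothesis and the conclusion of Theorem 3.1 hold.*

PROOF. We follow the standard argument in [8, Chapter 6]. Split a nonzero $\mathbf h\in\mathrm{NULL}(A)$ into blocks $\mathbf h^0,\mathbf h^1,\dots$ of $k$ entries, in decreasing order of modulus; the last block may be shorter. For $j\ge1$ we have $\|\mathbf h^j\|\le\|\mathbf h^{j-1}\|_1/\sqrt k$, and polarization gives $|\langle A\mathbf h^0,A\mathbf h^j\rangle|\le\delta\|\mathbf h^0\|\|\mathbf h^j\|$. Hence

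$$(1-\delta)\|\mathbf h^0\|^2\le\|A\mathbf h^0\|^2=-\sum_{j\ge1}\langle A\mathbf h^0,A\mathbf h^j\rangle\le\frac{\delta}{\sqrt k}\|\mathbf h^0\|\,\|\mathbf h\|_1 .$$

Thus $\|\mathbf h^0\|_1\le\sqrt k\,\|\mathbf h^0\|\le\frac\delta{1-\delta}\|\mathbf h\|_1<\frac12\|\mathbf h\|_1$. ∎

### 3.2. 2-D Case

**Theorem 3.3.** (*NSP*). *Suppose $\sum_{i\le r}\sigma_i(H)<\sum_{i>r}\sigma_i(H)$ for all nonzero $H\in\mathrm{NULL}(\mathcal A)$. Then every $X$ of rank at most $r$ is the unique solution of (1.2) with $\mathbf b=\mathcal AX$.*

PROOF. Apply (3.2) with $Y=X+H$. ∎

The condition with factor $2$ in [5, Theorem 3.3] again implies this hypothesis.

**Theorem 3.4.** (*RIP*). *If $\delta_{2r}(\mathcal A)<1/3$, then the hypothesis and the conclusion of Theorem 3.3 hold.*

PROOF. We use the reduction of [18]. Let $H=U\operatorname{diag}(\sigma(H))V^T$ be a nonzero element of $\mathrm{NULL}(\mathcal A)$. The map $A\mathbf x=\mathcal A(U\operatorname{diag}(\mathbf x)V^T)$ satisfies $\delta_{2r}(A)<1/3$ and $A\sigma(H)=0$. Theorem 3.2 gives $g_r(H)>0$. ∎

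**Remark 4.** The NSP constant cannot be lowered below one. Suppose $g_r(H)<0$ for some $H\in\mathrm{NULL}(\mathcal A)$, and let $H_r$ be its truncation to $r$ terms. Then $X=-\epsilon H_r$ and $Y=\epsilon(H-H_r)$ have the same measurements, while $\hat\Phi(Y)-\hat\Phi(X)=\alpha\epsilon\,g_r(H)+O(\epsilon^2)<0$ for small $\epsilon>0$.

## 4. Examples

Both examples are exact. In both we take $\alpha=\lambda=1$, so that $\kappa=2$ and $G(X)=\sum_i\sigma_i^2/(1+\sigma_i)$.

### 4.1. Test on the Penalty Parameter

On $4\times4$ matrices let $\mathcal AX=X_{44}$ and $\mathbf b=0$. For $0<x\le1/10$ put

$$\rho=\frac{2+x}{(1+x)^2}\in(3/2,\,2).$$

Adding (1.4) to its reverse gives $\|\nabla G(Y)-\nabla G(X)\|^2\le2\langle\nabla G(Y)-\nabla G(X),Y-X\rangle$. So $\nabla G-\mathcal I$ is $1$-Lipschitz, and $L=\rho+1$ is a Lipschitz constant of $\nabla_XL_\rho$. The condition $\rho>L/2$ of [5] therefore holds.

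Let $(\xi_s)_{s\in\mathbb Z}$ have period six, with $(\xi_0,\dots,\xi_5)=(1,1,0,-1,-1,0)$. Then $\xi_{s+1}=\xi_s-\xi_{s-1}$. Set

$$X_s=x\operatorname{diag}(\xi_s,\xi_{s+1},\xi_{s+2},0),\qquad W_s=0,\qquad Z_s=\rho X_{s-1}.$$

The singular values of $X_s$ are $x,x,0,0$, so (F1) gives $\nabla G(X_s)=\rho X_s$. Those of $X_s+Z_s/\rho$ are at most $2x<1/\rho$, so (2.2) holds. Both (2.3) and (2.4) reduce to $X_{s+1}=X_s-X_{s-1}$. Thus $(P_s)$ is a run of period six. Since $\|X_s\|^2=2x^2$ and $\langle X_{s-1},X_s\rangle=x^2$,

$$L_\rho(P_s)=-\frac{2x^2}{1+x}+2\rho x^2=\frac{2x^2}{(1+x)^2}>0=L_\rho(0)\qquad\text{for all }s.$$

The origin is critical, and the KL property holds there with data independent of $x$. To see this, let $P$ be near $0$ and put $D=\operatorname{dist}(0,\partial L_\rho(P))$.

- If $W\ne0$, every subgradient of $\|\cdot\|_*$ at $W$ has norm at least $1$. So $D\ge1/2$, while $L_\rho(P)\le1$.
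- If $W=0$, the $Z$- and $X$-derivatives give $\|X\|\le D$ and $\|Z\|\le D+(\rho+1)\|X\|\le4D$.

In both cases $L_\rho(P)\le6D^2$, so $\theta(t)=2\sqrt{6t}$ works on a fixed ball.

As $x\to0$, both $P_0$ and $L_\rho(P_0)$ tend to zero. So [5, Theorem 2.2] fails with this $L$ if $\varrho$ is the radius of the KL ball, as in the local theory of [1]. Replacing $\mathcal A$ by $\epsilon\mathcal A$ leaves the orbit unchanged. Hence the coefficient $2$ in the hypothesis of Theorem 2.1(b) cannot be lowered.

### 4.2. Test on the Limit Point

On $2\times2$ matrices let $\mathcal AX=\operatorname{trace}X$ and $\mathbf b=5/4$. For a unit vector $u$ put

$$X=W=uu^T,\qquad Z=uu^T+\tfrac14(I-uu^T).$$

Since $\nabla G(X)=\frac34uu^T$, condition (2.5) holds for every $\rho$. These critical points form a closed curve on which $L_\rho$ is constant. A run started at one of them stays there, however close it is to another. So the limit in Theorem 2.1(a) need not be $P^*$.

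## 5. Conclusion

For $\rho>\|\mathcal A\|^2+2\lambda\alpha^2$, one telescoping inequality gives the corrected local convergence theorem of [5] and the convergence of every run with a cluster point. One comparison of singular value tails gives all four recovery theorems. We have not determined the least admissible $\rho$ for a given operator. Lemma 3.1 also does not give the finer, $\varphi$-dependent null space criterion that follows from (1.3).

## Appendix

**(A) PROOF OF PROPOSITION 2.1.** We have $G(X)=\sum_i\chi(\sigma_i(X))$ with $\chi(t)=\lambda\alpha^2t^2/(1+\alpha|t|)$. The function $\chi$ is even and $\mathcal C^2$, and $\chi''(t)=\kappa/(1+\alpha|t|)^3\in(0,\kappa]$. So $\chi$ and $\frac\kappa2t^2-\chi$ are convex. Apply (F1) to both, and then apply (F2). ∎

**(B) PROOF OF PROPOSITION 2.2.** Part (i) follows from $\|e_s\|\le\kappa d_s$. By (2.3) and (2.4),

$$Z_s=\nabla G(X_{s-1})-\mathcal A^*(\mathcal AX_s-\mathbf b)\qquad(s\ge1).\tag{B.1}$$

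For (ii), let $\Delta$ denote the increment from $s$ to $s+1$. By (B.1), $\Delta Z=e_s-\mathcal A^*\mathcal A\Delta X$. The Cauchy–Schwarz inequality gives

$$\tfrac1\Lambda\|\Delta Z\|^2\le\tfrac1\kappa\|e_s\|^2+\|\mathcal A\Delta X\|^2.\tag{B.2}$$

The three updates change $L_\rho$ as follows.

- The $W$-update minimizes a $\rho$-strongly convex function. The change is at most $-\frac\rho2\|\Delta W\|^2$.
- The function $L_\rho(\cdot,W_{s+1},Z_s)+G$ is quadratic with Hessian $\mathcal A^*\mathcal A+\rho\mathcal I$. By (2.3), its gradient at $X_{s+1}$ is $\nabla G(X_s)$. Expanding it at $X_{s+1}$ and using (1.4), we find that the change in the $X$-update is at most $-\frac12\|\mathcal A\Delta X\|^2-\frac\rho2\|\Delta X\|^2-\frac1{2\kappa}\|e_{s+1}\|^2$.
- The $Z$-update adds exactly $\frac1\rho\|\Delta Z\|^2$.

Add these to $\frac1\kappa\|e_{s+1}\|^2-\frac1\kappa\|e_s\|^2$ and use (B.2):

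$$E_{s+1}-E_s\le-\tfrac\rho2\|\Delta W\|^2-\tfrac\rho2\|\Delta X\|^2-\big(\tfrac1\Lambda-\tfrac1\rho\big)\|\Delta Z\|^2+\tfrac12\|\mathcal A\Delta X\|^2+\tfrac1{2\kappa}\|e_{s+1}\|^2 .$$

The last two terms total at most $\frac\Lambda2\|\Delta X\|^2$. This proves (ii).

For (iii), let $\Delta$ now denote the increment from $s-1$ to $s$. Optimality in (2.2), together with (2.4), gives $Z_s-\rho\Delta X\in\lambda\alpha\,\partial\|W_s\|_*$. With (B.1), this yields

$$\big(\Delta Z-e_s,\ -\rho\Delta X-\Delta Z,\ \Delta Z/\rho\big)\in\partial L_\rho(P_s).$$

This vector has norm at most $c\,d_s$. ∎

**(C) PROOF OF THEOREM 2.1.** Put $L^*=L_\rho(P^*)$ and take $B,\eta,\theta$ from Definition 1.1. Shrink $B$ so that $L_\rho<L^*+\eta$ on $B$. We may assume that $\varepsilon$ is smaller than the radius of $B$.

In both cases $E_s\ge L^*$ for all $s\ge1$. In case (a) this follows from Proposition 2.2(i). In case (b) it holds because $E_s$ is nonincreasing and dominates $L_\rho(P_s)$, which tends to $L^*$ along a subsequence. Hence the tail sums $T_s=a\sum_{u\ge s}d_u^2$ are finite, and Proposition 2.2(i) and (ii) give

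$$T_{s+1}\le E_s-L^*\le L_\rho(P_s)-L^*+\kappa d_s^2.\tag{C.1}$$

Put $K=\kappa+a$ and define the increasing concave function

$$\Theta(t)=\tfrac1a\big(\sqrt{8Kt}+2c\,\theta(t/2)\big),\qquad0\le t<\eta .$$

We claim that

$$d_s\le\Theta(T_s)-\Theta(T_{s+1})\qquad\text{whenever }P_s\in B\text{ and }T_s<\eta.\tag{C.2}$$

We may assume $d_s>0$. Since $T_s-T_{s+1}=ad_s^2$ and $\Theta$ is concave, it suffices to show that

$$a\,\Theta'(T_s)\,d_s=\sqrt{2K/T_s}\;d_s+c\,\theta'(T_s/2)\,d_s\ge1 .$$

If $T_s\le2Kd_s^2$, the first term is at least $1$. Otherwise (C.1) gives $L_\rho(P_s)-L^*\ge T_s-Kd_s^2>T_s/2$. As $\theta'$ is nonincreasing, Proposition 2.2(iii) and the KL inequality show that the second term is at least

$$\theta'(L_\rho(P_s)-L^*)\operatorname{dist}(0,\partial L_\rho(P_s))\ge1 .$$

This proves (C.2).

By (C.1) and the continuity of $L_\rho$, there is $\gamma>0$, independent of the run, such that $\|P_n-P^*\|+d_n<\gamma$ implies

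$$T_{n+1}<\eta,\qquad\|P_n-P^*\|+\Theta(T_{n+1})+\sqrt{T_{n+1}/a}<\varepsilon.\tag{C.3}$$

Such an index $n\ge1$ exists in both cases. In case (a), $P^*$ is a fixed point of the continuous iteration map, so $n=1$ works when $\varrho$ is small. In case (b), $d_s\to0$, so we take $n$ far along a subsequence converging to $P^*$.

Let $N>n$, and suppose that $P_s\in B$ for $n<s<N$. Summing (C.2) over these $s$ and using $d_N\le\sqrt{T_{n+1}/a}$, we get $\|P_N-P^*\|<\varepsilon$ from (C.3). By induction, $P_s\in B$ for all $s>n$. Thus

$$\sum_{s>n}d_s\le\Theta(T_{n+1})<\infty,$$

and $P_s$ converges to a point within distance $\varepsilon$ of $P^*$. The limit is critical by Proposition 2.2(iii) and the closedness of the graph of $\partial L_\rho$. In case (b) it equals the cluster point $P^*$. ∎

## References

[1] H. Attouch, J. Bolte, P. Redont, A. Soubeyran, Proximal alternating minimization and projection methods for nonconvex problems: an approach based on the Kurdyka–Łojasiewicz inequality, Math. Oper. Res. 35 (2010) 438–457.

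[2] K. M. R. Audenaert, A generalisation of Mirsky's singular value inequalities, arXiv:1410.4941 (2014).

[3] J. Bolte, A. Daniilidis, A. Lewis, The Łojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems, SIAM J. Optim. 17 (2007) 1205–1223.

[4] R. I. Boţ, D.-K. Nguyen, The proximal alternating direction method of multipliers in the nonconvex setting: convergence analysis and rates, Math. Oper. Res. 45 (2020) 682–712.

[5] Z.-X. Cui, Q. Fan, A nonconvex nonsmooth regularization method for compressed sensing and low rank matrix completion, Digital Signal Process. 62 (2017) 101–111.

[6] E. Feireisl, F. Simondon, Convergence for semilinear degenerate parabolic equations in several space dimensions, J. Dynam. Differential Equations 12 (2000) 647–673.

[7] S. Foucart, Concave Mirsky inequality and low-rank recovery, SIAM J. Matrix Anal. Appl. 39 (2018) 99–103.

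[8] S. Foucart, H. Rauhut, A Mathematical Introduction to Compressive Sensing, Birkhäuser, 2013.

[9] R. Gribonval, M. Nielsen, Highly sparse representations from dictionaries are unique and independent of the sparseness measure, Appl. Comput. Harmon. Anal. 22 (2007) 335–355.

[10] A. S. Lewis, The convex analysis of unitarily invariant matrix functions, J. Convex Anal. 2 (1995) 173–183.

[11] G. Li, T. K. Pong, Global convergence of splitting methods for nonconvex composite optimization, SIAM J. Optim. 25 (2015) 2434–2460.

[12] G. Li, T. K. Pong, Calculus of the exponent of Kurdyka–Łojasiewicz inequality and its applications to linear convergence of first-order methods, Found. Comput. Math. 18 (2018) 1199–1232.

[13] H. Lin, J. Yang, S. Chen, S. Ma, Fixed-parameter ADMM for nonconvex nonsmooth optimization, arXiv:2612.33172 (2026).

[14] M. Malek-Mohammadi, M. Babaie-Zadeh, M. Skoglund, Iterative concave rank approximation for recovering low-rank matrices, IEEE Trans. Signal Process. 62 (2014) 5213–5226.

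[15] S. Mei, C. Ke, Y. Lou, M. Ahn, ADMM and linearized ADMM for weakly convex minimization, arXiv:2609.12167 (2026).

[16] L. Mirsky, Symmetric gauge functions and unitarily invariant norms, Quart. J. Math. Oxford (2) 11 (1960) 50–59.

[17] Y. Nesterov, Introductory Lectures on Convex Optimization, Kluwer, 2004.

[18] S. Oymak, K. Mohan, M. Fazel, B. Hassibi, A simplified approach to recovery conditions for low rank matrices, arXiv:1103.1178 (2011).

[19] T. Sun, P. Yin, L. Cheng, H. Jiang, Alternating direction method of multipliers with difference of convex functions, Adv. Comput. Math. 44 (2018) 723–744.

[20] Y. Wang, W. Yin, J. Zeng, Global convergence of ADMM in nonconvex nonsmooth optimization, J. Sci. Comput. 78 (2019) 29–63.

[21] M.-C. Yue, A. M.-C. So, A perturbation inequality for concave functions of singular values and its applications in low-rank matrix recovery, Appl. Comput. Harmon. Anal. 40 (2016) 396–416.
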